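\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\coI}{\mathsf{I}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\LC}{\operatorname{LC}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\sech}{\operatorname{sech}}

\title{\textbf{Co-Information, Contraction, and Capacity for Repeatedly Observed Discrete Memoryless Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

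\begin{document}
\maketitle

\begin{abstract}
\noindent When one input is read a Poisson number of times through a channel with finite alphabets, the second and higher derivatives of mutual information in the mean count $\gamma$ are signed co-informations of further outputs. Gorle and Weissman proved this identity and showed that the signs need not alternate. We ask how large the derivatives can be.

\noindent We first prove a strong data-processing inequality of every order. If a variable $U$ is linked to $k$ conditionally independent channel outputs only through the input $X$, then the co-information of $U$ and the outputs has magnitude at most $24^k(2k)!\,I(U;X)$ times the \emph{product} of the $k$ contraction coefficients. The constant is optimal up to a factor exponential in $k$. We deduce that, for every prior, the $k$th information derivative has magnitude at most a constant depending only on $k$ times the $k$th power of the capacity per expected read.

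\noindent Over all priors and channels with $q$ inputs and any finite number of outputs, for $\gamma\ge1$ and fixed $k\ge2$, the largest magnitude has exact order $\gamma^{-k}\log q\,\min\{\sqrt\gamma,\log q\}^{k-1}$. Over the same channels, the largest capacity lost by replacing $n$ reads with a Poisson number of mean $n$ has exact order $\min\{(\log q)/\sqrt n,(\log q)^2/n\}$.
\end{abstract}

\tableofcontents

\section{Introduction}

The information collected by repeated noisy reads of a hidden input is a concave function of the number of reads. Concavity leaves \emph{two} questions open: i) how abruptly can this curve bend, and ii) how strongly can several future reads depend on one another once many reads have been taken? An identity of Gorle and Weissman \cite{gw} shows that they are the same question. We answer it uniformly over discrete memoryless channels (DMCs).

Let $X\sim P$ lie in an alphabet $\X$ of size $q$. A channel $M$ has rows $W_x=M(\cdot|x)$ on an alphabet $\Z$ of size $m$, and the reads $Z_1,Z_2,\ldots$ are i.i.d.\ with law $W_X$ given $X$. The record $Y_\gamma$ consists of the first $N_\gamma$ reads, for an independent count $N_\gamma\sim\Pois(\gamma)$. Put $I_P(\gamma)=I(X;Y_\gamma)$. The identity in \cite{gw} is
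\[
I_P^{(k)}(\gamma)=(-1)^{k-1}\coI_k(Z_1';\ldots;Z_k'|Y_\gamma),\qquad k\ge2,
\]
where $\coI_k$ is McGill's co-information \cite{mcgill} and the $Z_i'$ are further reads. That paper shows that the third derivative can have either sign. Its uniform estimate on the size of this derivative, $8\log q$, does not decay with $\gamma$. We prove
\begin{equation}\label{eq:intro}
\bigl|I_P^{(k)}(\gamma)\bigr|\le B_k\left(\frac{\sC_M(\gamma)}{\gamma}\right)^k,
\qquad \sC_M(\gamma)=\max_Q I_Q(\gamma),
\end{equation}
where $B_k$ depends only on $k$. Zero channel entries and arbitrarily small prior masses are allowed. Alphabets are finite unless stated otherwise, and information is measured in nats. The symbol $\asymp_k$ means equality up to positive factors depending only on $k$; without the subscript, the factors are absolute.

\subsection{Main results and scope}

Our first result concerns one use of each of $k$ possibly different channels. The strong data-processing inequality states that $I(U;Z)\le\eta(V)I(U;X)$ when $U\to X\to Z$ and $Z$ is the output of a channel $V$. We extend it to
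\[
|\coI_{k+1}(U;Z_1;\ldots;Z_k)|\le24^k(2k)!\,\eta(V_1)\cdots\eta(V_k)\,I(U;X)
\]
when $U,Z_1,\ldots,Z_k$ are independent given $X$. There is a companion inequality for relative entropy. Binary symmetric channels show that the factor $(2k)!$ is necessary (Section~\ref{sec:product}).

A fixed channel may have contraction coefficient one. After many reads, however, the inputs that remain plausible have nearby rows, and the channel restricted to them contracts strongly. This leads to \eqref{eq:intro} and to its analogue for a fixed number of reads. The capacity in these bounds may be replaced by $m-1$, or by one plus the R\'enyi entropy of order $1/2$ of the prior (Section~\ref{sec:bounds}). At second order we obtain, for every $n\ge1$,
\begin{equation}\label{eq:intro-second}
I(Z_{n+1};Z_{n+2}|Z^n)=O\!\left(\frac{\min\{\log q,\,m-1\}^2}{n^2}\right)
\end{equation}
with an absolute constant. Concavity alone gives $(\log q)/n$.

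We then determine the worst case over channels with $q$ inputs, up to factors depending only on the order, for all $q\ge2$ and all budgets at least one. Fixed and Poisson counts have the same worst-case order once the budget exceeds $(\log q)^2$ (Section~\ref{sec:sharp}). The second-order bound also gives the exact order of the worst-case capacity cost of Poissonization (Section~\ref{sec:cost}). These sharpness statements allow any finite output alphabet. We do not claim that the dependence on $m$ is optimal.

\subsection{Relation to prior work}

The derivative identities are taken from \cite{gw}; the second-order one also occurs in \cite{km}. The coupon-collector channel analyzed in \cite{gw} supplies the mechanism of our lower bounds, in which reads eliminate wrong candidates independently.

Contraction coefficients go back to Ahlswede and G\'acs \cite{ag} and are surveyed in \cite{pw}. Ordentlich and Polyanskiy \cite{op} show that $\eta(V)$ is within a factor of two of the squared Hellinger diameter of $V$. Applying the usual inequality to each term of a co-information gives the coefficient $2^{k-1}\min_i\eta(V_i)$. We know of no earlier bound by the product. Our passage from $\chi^2$-divergence to relative entropy is the standard one \cite{crs,pw}. The replica classes of Section~\ref{sec:replica} are inspired by spin-glass calculus, where differentiating a Gibbs average introduces further replicas \cite{talagrand}. Here likelihood ratios can be unbounded, so each replica is allowed its own reweighting of the measure.

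Pinning lemmas make conditional dependence small after averaging over the number of observations \cite{montanari,ckpz}. Similarly, Reeves and Pfister \cite[Theorem~10]{rp} bound the number of indices at which the second difference of information is large. Those arguments telescope the second differences. Inequality~\eqref{eq:intro-second} holds at each index and decays quadratically; it is useful once $n$ exceeds $\min\{\log q,m-1\}$.

Le Cam \cite{lecam} and Mammen \cite{mammen} compare experiments with $n$ and $n+r$ observations. Mammen obtains a deficiency of order $r/n$ under dimension conditions, and work on sample amplification gives sharp dimension dependence for many models \cite{amp}. Deficiency controls first differences of risks with bounded loss. Our results show that, for logarithmic loss, the gain of a factor $1/n$ repeats at every order.

For the scalar Gaussian channel, derivatives of the minimum mean-square error are expressed through posterior moments in \cite{gwsv}. The closest alphabet-dependent bound we know is due to Aghapour, Bayraktar, and Zhang \cite{abz}. They control the second derivative of information in a Gaussian channel of any dimension by the squared ratio of an input entropy to the signal-to-noise ratio, using a posterior replica and the R\'enyi entropy of order $1/2$. Our use of that entropy follows theirs. For finitely supported inputs, we obtain bounds of this form at all orders, for DMCs and for the Gaussian channel. Finally, Rameshwar and Weinberger \cite{rw} compare fixed-count and Poissonized capacity for the binary symmetric channel. Our comparison is uniform over channels.

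Section~\ref{sec:model} fixes notation, and Sections~\ref{sec:product}--\ref{sec:cost} contain the results. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} concludes. The worst-case lower bounds are proved in the appendices.

\section{Repeated-observation model}\label{sec:model}

Write $I_n=I_P(X;Z^n)$, $\Delta I_n=I_{n+1}-I_n$, and $\sC_M^{[n]}=\max_PI_n$. Co-information is defined by
\[
\coI_k(U_1;\ldots;U_k)\triangleq\sum_{\emptyset\ne S\subseteq[k]}(-1)^{|S|+1}H(U_S),
\]
and its conditional version by conditioning every entropy. Separating the subsets that contain a distinguished variable $U$ gives
\begin{equation}\label{eq:coinf}
\coI_{k+1}(U;Z_1;\ldots;Z_k)
=\sum_{S\subseteq[k]}(-1)^{|S|}H(U|Z_S)
=-\sum_{S\subseteq[k]}(-1)^{|S|}I(U;Z_S).
\end{equation}

We use three facts from \cite[Sections~2, 3, and~5]{gw}. For a bounded sequence $(a_n)$,
\begin{equation}\label{eq:poisson}
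\frac{d^k}{d\gamma^k}\E[a_{N_\gamma}]=\E[\Delta^ka_{N_\gamma}].
\end{equation}
The first difference of information is the least prediction risk,
\begin{equation}\label{eq:risk}
\Delta I_n=I(X;Z_{n+1}|Z^n)=\min_{\widehat W}\E D\bigl(W_X\|\widehat W(Z^n)\bigr).
\end{equation}
For $k\ge2$, one has $\Delta^kI_n=(-1)^{k-1}\coI_k(Z_{n+1};\ldots;Z_{n+k}|Z^n)$. In particular, $(I_n)$ is nondecreasing and concave with $I_0=0$. Hence, for $i\ge0$ and $j\ge1$,
\begin{equation}\label{eq:concave}
j\,\Delta I_{j-1}\le I_j,\qquad I_i\ge I_j\min\{1,i/j\}.
\end{equation}

For probability vectors $u,v$, define the Le Cam divergence and the Hellinger distance $h$ by
\[
\LC(u,v)=\frac12\sum_z\frac{(u(z)-v(z))^2}{u(z)+v(z)},
\qquad
h^2(u,v)=\sum_z\bigl(\sqrt{u(z)}-\sqrt{v(z)}\bigr)^2,
\]
with $0/0=0$. They satisfy the standard inequalities $\LC(u,v)\le h^2(u,v)\le D(u\|v)$. For a channel $V$, put
\[
\eta(V)=\sup_{0<D(P\|Q)<\infty}\frac{D(PV\|QV)}{D(P\|Q)},
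\qquad
\delta(V)=\max_{x,x'}\LC\bigl(V(\cdot|x),V(\cdot|x')\bigr).
\]
Let $Q$ be uniform on $\{x,x'\}$ and let $P\to Q$ on this pair. The ratio of divergences tends to the Le Cam divergence of the two rows, so $\delta(V)\le\eta(V)$.

We will also use the elementary bound
\begin{equation}\label{eq:binomial}
\E\frac1{1+\Bin(\ell,p)}=\frac{1-(1-p)^{\ell+1}}{(\ell+1)p}\le\frac1{(\ell+1)p},\qquad 0<p\le1.
\end{equation}

\section{A product contraction inequality}\label{sec:product}

Let $V_1,\ldots,V_k$ be channels on $\X$. Their outputs $Z_1,\ldots,Z_k$ are generated independently given a common input $X$. Set
\[
c_k\triangleq24^k(2k)!,\qquad k\ge0.
\]

\begin{theorem}[Strong data processing of order $k$]\label{thm:product}
For $k\ge1$ and input laws $P\ll Q$,
\begin{equation}\label{eq:product-kl}
\boxed{\;
\Bigl|\sum_{S\subseteq[k]}(-1)^{|S|}D(P_{Z_S}\|Q_{Z_S})\Bigr|
\le c_k\Bigl(\prod_{i=1}^k\delta(V_i)\Bigr)D(P\|Q).\;}
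\end{equation}
For every Markov chain $U\to X\to(Z_1,\ldots,Z_k)$,
\begin{equation}\label{eq:product-mi}
\boxed{\;
|\coI_{k+1}(U;Z_1;\ldots;Z_k)|
\le c_k\Bigl(\prod_{i=1}^k\delta(V_i)\Bigr)I(U;X).\;}
\end{equation}
In particular, both inequalities hold with $\eta(V_i)$ in place of $\delta(V_i)$.
\end{theorem}

A channel with small $\delta$ can have rare outputs that change the posterior completely, which obstructs a Taylor expansion of entropy. We therefore begin with bounded functions of the posterior and an exact update formula. Self-adjointness then transfers the estimate to relative entropy.

\subsection{Functions of reweighted replicas}\label{sec:replica}

Let $\pi$ range over strictly positive probability vectors on $\X$. For $w:\X\to(0,\infty)$, write
\[
\pi^w(a)=\frac{\pi(a)w(a)}{\sum_{a'}\pi(a')w(a')}.
\]
Let $\F_0$ consist of the constant functions of $\pi$ with values in $[-1,1]$. For $j\ge1$, let $\F_j$ be the convex hull of the functions
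\begin{equation}\label{eq:atom}
F(\pi)=\sum_a\pi^w(a)F_a(\pi),\qquad w>0,\quad F_a\in\F_{j-1}.
\end{equation}
Thus a member of $\F_j$ is the mean of a bounded function of $j$ replicas. Each replica is drawn from a reweighting of $\pi$ that may depend on the earlier replicas.

By induction, $\F_j$ is convex and symmetric, its members are bounded by one in absolute value, and $\F_j\subseteq\F_{j+1}$. Since $(\pi^r)^w=\pi^{rw}$, the class is also preserved by the substitution $\pi\mapsto\pi^r$. Convexity and symmetry imply that a linear combination of members of $\F_j$ lies in $s\F_j$ whenever the absolute values of its coefficients sum to at most $s$.

Fix a channel $V$ with positive entries and an input $x$. Let $\E_z$ denote averaging over $z\sim V(\cdot|x)$, and define
\[
r_z(a)=\frac{V(z|a)}{V(z|x)},\qquad f_a(z)=r_z(a)-1,\qquad
T_zF(\pi)=F(\pi^{r_z}),\qquad \cL F=\E_z[T_zF-F].
\]
The operator $T_z$ performs the Bayes update on output $z$. The operator $\cL$ records its mean effect when the true input is $x$.

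\begin{lemma}[Effect of one observation]\label{lem:replica}
If $F\in\F_j$, then $\cL F\in24j(j+1)\,\delta(V)\,\F_{j+2}$.
\end{lemma}

\begin{proof}
Write $\delta=\delta(V)$. For $F$ as in \eqref{eq:atom}, the definition of reweighting gives
\[
\Bigl(1+\sum_a\pi^w(a)f_a\Bigr)T_zF=\sum_a\pi^w(a)(1+f_a)T_zF_a.
\]
Rearranging yields the exact identity
\begin{equation}\label{eq:update}
T_zF-F=\sum_a\pi^w(a)\Bigl[(T_zF_a-F_a)+f_a\,T_z(F_a-F)\Bigr].
\end{equation}

We first claim that, for any real function $\beta(z)$ with $\max_a\E_z|\beta f_a|\le\epsilon$,
\begin{equation}\label{eq:first-order}
F\in\F_j\quad\Longrightarrow\quad\E_z[\beta\,(T_zF-F)]\in2j\epsilon\,\F_{j+1}.
\end{equation}
For $j=0$ the expression vanishes. For the induction step, linearity reduces the claim to functions of the form \eqref{eq:atom}. Multiply the bracket in \eqref{eq:update} by $\beta$ and average over $z$. Its first term then lies in $2(j-1)\epsilon\F_j$, by the induction hypothesis. Its second term lies in $2\epsilon\F_j$, because $T_zF_a$ and $T_zF$ belong to $\F_j$. Summing against $\pi^w(a)$ raises the index by one and proves \eqref{eq:first-order}.

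Next split $f_a=e_a+g_a$, where
\[
e_a=\frac{f_a^2}{2+f_a},\qquad g_a=\frac{2f_a}{2+f_a}.
\]
Since $f_a>-1$, we have $e_a\ge0$, $|g_a|\le2$, and $g_a^2\le4e_a$. Moreover, $\E_ze_a=2\LC(V(\cdot|a),V(\cdot|x))\le2\delta$. Consequently, for all $a,a'$,
\begin{equation}\label{eq:cross}
\E_z|g_af_{a'}|\le\sqrt{\E_zg_a^2\,\E_zg_{a'}^2}+2\E_ze_{a'}\le12\delta.
\end{equation}

We now prove the lemma by induction on $j$. The case $j=0$ is immediate, and it again suffices to treat \eqref{eq:atom}. Put $G_a=F_a-F$. Averaging \eqref{eq:update} and using $\E_zf_a=0$ gives
\[
\cL F=\sum_a\pi^w(a)\Bigl[\cL F_a+\E_z[e_a(T_zG_a-G_a)]+\E_z[g_a(T_zG_a-G_a)]\Bigr].
\]
The first term in the bracket lies in $24(j-1)j\delta\F_{j+1}$. The second lies in $8\delta\F_j$, since $T_zG_a-G_a\in4\F_j$. For the third, apply \eqref{eq:first-order} separately to $F_a$ and $F$, with $\beta=g_a$ and $\epsilon=12\delta$ as permitted by \eqref{eq:cross}. This places it in $24(2j-1)\delta\F_{j+1}$. Finally,
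\[
24(j-1)j+8+24(2j-1)\le24j(j+1),
\]
and the sum over $a$ raises the index to $j+2$.
\end{proof}

\subsection{From bounded functions to relative entropy}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Restrict $\X$ to the support of $Q$; this cannot increase any $\delta(V_i)$. We may assume that all channel entries are positive. Indeed, $\delta$ is continuous in the entries. So are the output divergences, because their likelihood ratios never exceed $\max_xP(x)/Q(x)$.

For a positive prior $\pi$, define operators on functions $\psi:\X\to\mathbb R$ by
\[
K_S^\pi\psi(x)=\E\bigl[\,\E_\pi[\psi(X)|Z_S]\,\big|\,X=x\bigr],
\qquad
K^\pi=\sum_{S\subseteq[k]}(-1)^{k-|S|}K_S^\pi.
\]
Suppose $\|\psi\|_\infty\le1$, so that $F(\pi)=\sum_a\pi(a)\psi(a)$ belongs to $\F_1$. Fix $x$, and let $\cL_i$ be the operator associated with $(V_i,x)$. These operators commute, and conditional independence gives $K_S^\pi\psi(x)=\bigl(\prod_{i\in S}(1+\cL_i)F\bigr)(\pi)$. Therefore
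\[
K^\pi\psi(x)=(\cL_1\cdots\cL_kF)(\pi).
\]
Applying Lemma~\ref{lem:replica} with $j=1,3,\ldots,2k-1$ bounds the absolute value of this expression by $\Gamma\triangleq c_k\prod_i\delta(V_i)$. Thus $K^\pi$ has norm at most $\Gamma$ on $\ell^\infty(\X)$, and all its eigenvalues have modulus at most $\Gamma$.

Each $K_S^\pi$ is self-adjoint on $L^2(\pi)$, because
\[
\langle\phi,K_S^\pi\psi\rangle_\pi=\E_\pi\bigl[\E_\pi[\phi(X)|Z_S]\,\E_\pi[\psi(X)|Z_S]\bigr].
\]
The eigenvalue bound therefore implies, for every $\psi$,
\begin{equation}\label{eq:quadratic}
|\langle\psi,K^\pi\psi\rangle_\pi|\le\Gamma\,\langle\psi,\psi\rangle_\pi.
\end{equation}

For $0\le t<1$, put $Q_t=Q+t(P-Q)$ and $\psi_t=(P-Q)/Q_t$. Taylor's formula for $t\mapsto D(Q_t\|Q)$ gives
\[
D(P\|Q)=\int_0^1(1-t)\langle\psi_t,\psi_t\rangle_{Q_t}\,dt.
\]
Since $\E_{Q_t}[\psi_t(X)|Z_S]=(P_{Z_S}-Q_{Z_S})/(Q_t)_{Z_S}$, the same formula at the output reads
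\[
D(P_{Z_S}\|Q_{Z_S})=\int_0^1(1-t)\langle\psi_t,K_S^{Q_t}\psi_t\rangle_{Q_t}\,dt.
\]
Taking the alternating sum and using \eqref{eq:quadratic} proves \eqref{eq:product-kl}. For \eqref{eq:product-mi}, apply \eqref{eq:product-kl} to the pair $(P_{X|U=u},P_X)$, average over $u$, and use \eqref{eq:coinf}.
\end{proof}

For erasure channels, the co-information equals $\prod_i\eta(V_i)\,I(U;X)$. In general a much larger constant is needed.

\begin{proposition}[The factorial is necessary]\label{prop:factorial}
Suppose that \eqref{eq:product-mi} holds for all channels and Markov chains with $\eta$ in place of $\delta$ and a constant $c$ in place of $c_k$. Then
\[
c\ge\frac2\pi\left(\frac2{\pi^2}\right)^k(2k)!.
\]
\end{proposition}

\begin{proof}
Let $X$ be uniform on $\{-1,1\}$, and let $V_i(z|x)=(1+\theta xz)/2$ for $z=\pm1$. Then $\eta(V_i)=\theta^2$ \cite{ag}. Put $\tau=\operatorname{artanh}\theta$. A word $z^n$ with $y=\tau\sum_iz_i$ has probability $2^{-n}(1-\theta^2)^{n/2}\cosh y$, and its posterior variance is $\sech^2y$. The Fourier identity $\sech y=\int_0^\infty\cos(sy)\sech(\pi s/2)\,ds$ gives
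\[
v_n\triangleq\E\operatorname{Var}(X|Z^n)=\int_0^\infty\bigl(\sqrt{1-\theta^2}\cos\tau s\bigr)^n\sech(\pi s/2)\,ds.
\]
Obtain $U$ from $X$ through another binary symmetric channel with correlation $t$. Then $I(U;X)=t^2/2+O(t^4)$ and $I(U;Z_S)=(1-v_{|S|})t^2/2+O(t^4)$. Letting $t\to0$ in the assumed inequality yields
\[
c\,\theta^{2k}\ge\sum_{S\subseteq[k]}(-1)^{|S|}v_{|S|}
=\int_0^\infty\bigl(1-\sqrt{1-\theta^2}\cos\tau s\bigr)^k\sech(\pi s/2)\,ds.
\]
Divide by $\theta^{2k}$ and let $\theta\to0$. Fatou's lemma gives
\[
c\ge\int_0^\infty\Bigl(\frac{1+s^2}2\Bigr)^k\sech(\pi s/2)\,ds
\ge2^{-k}\int_0^\infty s^{2k}e^{-\pi s/2}\,ds,
\]
which is the stated bound.
\end{proof}

\subsection{Repeated use of one channel}

We return to the reads $Z_1,Z_2,\ldots$ of the fixed channel $M$.

\begin{corollary}[Priors of small diameter]\label{cor:diameter}
Suppose that $\LC(W_x,W_{x'})\le d$ for all $x,x'$ in the support of $P$, and that $U$ is independent of the reads given $X$. For $k\ge1$ and $n\ge0$, with differences taken in $n$,
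\begin{align}
|\Delta^kH(U|Z^n)|&\le c_kd^k\,I(U;X|Z^n),\label{eq:diam-U}\\
|\Delta^kI_n|&\le c_{k-1}d^{k-1}\,\Delta I_n.\label{eq:diam-X}
\end{align}
\end{corollary}

\begin{proof}
By \eqref{eq:coinf}, the left side of \eqref{eq:diam-U} equals $|\coI_{k+1}(U;Z_{n+1};\ldots;Z_{n+k}|Z^n)|$. Apply \eqref{eq:product-mi} for each value of $Z^n$, with the channel restricted to the support of $P$. Inequality~\eqref{eq:diam-X} is trivial for $k=1$. For $k\ge2$, take $U$ to be one additional read. Then $\Delta I_n=I(U;X|Z^n)=H(U|Z^n)-H(U|X)$, and \eqref{eq:diam-U} of order $k-1$ applies.
\end{proof}

\begin{remark}[Prior mismatch]
Let the estimator use the correct channel and a prior $Q$ with $P\ll Q$. Apply \eqref{eq:product-kl} to the two posteriors given $Z^n$. The chain rule and \eqref{eq:poisson} then give
\[
\Bigl|\frac{d^k}{d\gamma^k}D(P_{Y_\gamma}\|Q_{Y_\gamma})\Bigr|
\le c_k\,\eta(M)^k\,\E_PD(P_{X|Y_\gamma}\|Q_{X|Y_\gamma}).
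\]
Thus the posterior term in the conservation law of \cite[Section~4.3]{gw} controls every derivative of the output term.
\end{remark}

\section{Derivative bounds for an arbitrary channel}\label{sec:bounds}

Let $H_{1/2}(P)=2\log\sum_x\sqrt{P(x)}$, and define
\begin{align*}
\Lambda_n&\triangleq\min\bigl\{\sC_M^{[n+1]},\ m-1,\ 1+H_{1/2}(P)\bigr\},\\
\Lambda(\gamma)&\triangleq\min\bigl\{\sC_M(\gamma),\ m-1,\ 1+H_{1/2}(P)\bigr\}.
\end{align*}
Both are at most $\log q$.

\begin{theorem}[Bounds of every order]\label{thm:bounds}
For each $k\ge1$ there are constants $A_k,B_k$, depending only on $k$, such that for every channel, every prior, every $n\ge0$, and every $\gamma>0$,
\begin{equation}\label{eq:main}
\boxed{\;
|\Delta^kI_n|\le A_k\left(\frac{\Lambda_n}{n+1}\right)^k,
\qquad
|I_P^{(k)}(\gamma)|\le B_k\left(\frac{\Lambda(\gamma)}\gamma\right)^k.\;}
\end{equation}
\end{theorem}

The first half of the reads will confine the input to a small Hellinger ball of random radius. Corollary~\ref{cor:diameter} then applies to the second half. If $\Lambda_n=0$, all rows coincide and there is nothing to prove, so we assume $\Lambda_n>0$.

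\subsection{Localization by a posterior draw}

\begin{lemma}[Localization]\label{lem:local}
Let $0\le s,t\le n$, and write $\Lambda=\Lambda_n$.

\textup{(a)} Draw $X'$ from the posterior given $Z^s$, using independent randomness. For every integer $j\ge1$,
\[
\Pr\Bigl\{h^2(W_X,W_{X'})>\frac{64j\Lambda}{s+1}\Bigr\}\le2^{1-j}.
\]

\textup{(b)} If $Q$ is a prior with $pQ\le P$ for some $p\in(0,1]$, then
\[
p\,I_Q(X;Z_{t+1}|Z^t)\le\frac{\sqrt p\,\Lambda}{t+1}.
\]
\end{lemma}

\begin{proof}
Suppose first that $\Lambda$ equals $\sC_M^{[n+1]}$ or $m-1$. We claim that
\begin{equation}\label{eq:all-priors}
I_Q(X;Z_{\ell+1}|Z^\ell)\le\frac\Lambda{\ell+1}
\qquad\text{for every prior $Q$ and }0\le\ell\le n.
\end{equation}
For the capacity, this follows from \eqref{eq:concave}. For $m-1$, insert Laplace's rule $\widehat W(z)=(C_z+1)/(\ell+m)$ in \eqref{eq:risk}, where $C_z$ counts occurrences of $z$. Jensen's inequality and \eqref{eq:binomial} bound its risk by
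\[
\log\E\sum_z\frac{W_X(z)^2}{\widehat W(z)}\le\log\frac{\ell+m}{\ell+1}\le\frac{m-1}{\ell+1}.
\]
This proves \eqref{eq:all-priors}, and (b) follows.

For (a), set $\ell=\lfloor s/j\rfloor$. The risk $\E_Qh^2(W_X,\widehat W(Z^\ell))$ is continuous, convex in the estimator, and linear in $Q$. Both arguments range over compact convex sets. By $h^2\le D$, \eqref{eq:risk}, \eqref{eq:all-priors}, and the minimax theorem, a single estimator has risk at most $\Lambda/(\ell+1)$ under every input.

We amplify this guarantee by the usual majority argument \cite{ny}. Apply the estimator to $j$ disjoint blocks of length $\ell$ in $Z^s$, and put $\rho^2=16\Lambda/(\ell+1)$. Call an input \emph{plausible} if more than half of the $j$ estimates lie within Hellinger distance $\rho$ of its row. Given $X$, the estimates are independent, and each is farther than $\rho$ from $W_X$ with probability at most $1/16$. Hence $X$ is implausible with probability at most $2^j16^{-j/2}=2^{-j}$. The same holds for $X'$, because $(X',Z^s)$ and $(X,Z^s)$ have the same law. Two plausible inputs are within $\rho$ of a common estimate, so their squared distance is at most $4\rho^2$. Since $j(\ell+1)\ge s+1$, this proves (a).

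Now suppose that $\Lambda=1+H_{1/2}(P)$. For inputs $a,a'$, the inequality $\Pr(z^s)\ge\sqrt{\Pr(a,z^s)\Pr(a',z^s)}$ gives
\[
\Pr(X=a,X'=a')=\sum_{z^s}\frac{\Pr(a,z^s)\Pr(a',z^s)}{\Pr(z^s)}
\le\sqrt{P(a)P(a')}\Bigl(1-\frac{h^2(W_a,W_{a'})}2\Bigr)^s.
\]
Thus $\Pr\{h^2(W_X,W_{X'})>u\}\le e^{H_{1/2}(P)-su/2}$. For $s\ge1$ and $u=64j\Lambda/(s+1)$, this is at most $e^{-15j}$. For $s=0$, the event in (a) is empty because $h^2\le2$. Finally, \eqref{eq:concave} and $Q\le P/p$ give
\[
(t+1)I_Q(X;Z_{t+1}|Z^t)\le H(Q)\le H_{1/2}(Q)\le H_{1/2}(P)+\log(1/p).
\]
Part (b) follows from $p\le\sqrt p$ and $p\log(1/p)\le\sqrt p$.
\end{proof}

\subsection{Decomposition over Hellinger shells}

A small error in an entropy need not remain small after repeated differencing. We therefore account for the random radius by an exact chain rule.

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Fix $n$, and put $s=\lfloor n/2\rfloor$ and $\epsilon=\Lambda_n/(n+1)$. Both $s+1$ and $n-s+1$ are at least $(n+1)/2$. Take $X'$ as in Lemma~\ref{lem:local}, and write $\Theta=(Z^s,X')$ and $\widetilde Z_i=Z_{s+i}$. Let $J$ be the least positive integer such that
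\[
h^2(W_X,W_{X'})\le128J\epsilon.
\]
Then $J$ is a function of $(X,\Theta)$ with finitely many values. Lemma~\ref{lem:local}(a) gives $p_j\triangleq\Pr(J=j)\le2^{2-j}$. Given $X$, the reads $\widetilde Z_i$ are i.i.d.\ with law $W_X$ and independent of $(\Theta,J)$. Given $\Theta$ and the event $J\le j$, the triangle inequality shows that any two possible rows have Le Cam divergence at most
\[
d_j\triangleq512j\epsilon.
\]

Put $J_j=\max\{J,j\}$ and $U_j=\mathbf1\{J=j\}$. Then $J_1=J$, each $J_j$ is a function of $J_{j-1}$, and $J_j$ is constant for large $j$. Given $J_j$, the variables $J_{j-1}$ and $U_j$ determine each other. Also, $X'$ is independent of $(X,\widetilde Z^t)$ given $Z^s$. The chain rule therefore gives, for every $t\ge0$,
\begin{equation}\label{eq:shells}
H(X|Z^{s+t})=H(X|\Theta,\widetilde Z^t)
=H(X|\Theta,J,\widetilde Z^t)+\sum_{j\ge2}H(U_j|\Theta,J_j,\widetilde Z^t).
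\end{equation}
We take the $k$th difference in $t$ at $t=n-s$, keeping $s$, $\Theta$, and $J$ as defined above. The left side becomes $-\Delta^kI_n$.

For the first term on the right, condition on $\Theta$ and on $J=j$, and apply \eqref{eq:diam-X}. Its difference has magnitude at most
\[
\sum_jc_{k-1}d_j^{k-1}\,p_j\,I(X;\widetilde Z_{t+1}|\Theta,\widetilde Z^t,J=j).
\]
Removing $\Theta$ from the conditioning can only increase this mutual information, since it leaves the conditional entropy of $\widetilde Z_{t+1}$ given $X$ unchanged. Lemma~\ref{lem:local}(b), with $Q=P_{X|J=j}$ and $p=p_j$, then bounds the sum by $\sum_j2\epsilon\sqrt{p_j}\,c_{k-1}d_j^{k-1}$.

In the $j$th term of the last sum in \eqref{eq:shells}, the variable $U_j$ is constant unless $J_j=j$, that is, unless $J\le j$. On this event, \eqref{eq:diam-U} applies with diameter $d_j$ for each value of $\Theta$. The difference thus has magnitude at most $c_kd_j^kH(U_j)\le2\sqrt{p_j}\,c_kd_j^k$.

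Adding these estimates proves the fixed-count bound, with
\[
A_k=\sum_{j\ge1}2^{2-j/2}\bigl[c_{k-1}(512j)^{k-1}+c_k(512j)^k\bigr]<\infty.
\]

For the Poisson bound, write $N_\gamma$ as a sum of $j$ independent $\Pois(\gamma/j)$ variables. Counting the nonzero summands shows that $\E\min\{N_\gamma,j\}\ge j(1-e^{-\gamma/j})$. By \eqref{eq:concave} and $1-e^{-u}\ge u/(1+u)$, it follows that $\sC_M(\gamma)\ge\sC_M^{[j]}\gamma/(j+\gamma)$. Hence, for every $n\ge0$,
\[
\frac{\Lambda_n}{n+1}\le\frac{\Lambda(\gamma)}\gamma\Bigl(1+\frac\gamma{n+1}\Bigr).
\]
Moreover,
\begin{equation}\label{eq:inverse}
\E\frac1{(N_\gamma+1)^k}\le\E\frac{k!}{(N_\gamma+1)\cdots(N_\gamma+k)}\le\frac{k!}{\gamma^k}.
\end{equation}
Averaging the fixed-count bound through \eqref{eq:poisson} gives the result with $B_k=2^kk!\,A_k$.
\end{proof}

\begin{remark}[Width of a transition]
The prediction risk $I_P'(\gamma)$ is at most $(\log q)/\gamma$ by concavity. Suppose that it falls by a fraction $c$ of this value between budgets $\gamma$ and $(1+w)\gamma$. The case $k=2$ forces $w\ge c/(B_2\log q)$, whatever the channel and the prior.
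\end{remark}

\section{Worst case for a given input alphabet}\label{sec:sharp}

\begin{theorem}[Exact orders]\label{thm:sharp}
Let $k\ge2$, $q\ge2$, and $L=\log q$. Take suprema over all priors and all channels with $q$ inputs and finitely many outputs. For integers $n\ge1$ and real $\gamma\ge1$,
\begin{equation}\label{eq:sharp}
\boxed{\;
\begin{aligned}
\sup_{P,M}|\Delta^kI_n|&\asymp_k\frac Ln\min\Bigl\{1,\frac Ln\Bigr\}^{k-1},\\
\sup_{P,M}|I_P^{(k)}(\gamma)|&\asymp_k\frac L\gamma\min\Bigl\{\frac1{\sqrt\gamma},\frac L\gamma\Bigr\}^{k-1}.
\end{aligned}\;}
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:bounds} gives the upper bounds of order $(L/n)^k$ and $(L/\gamma)^k$. By \eqref{eq:concave}, the sequence $a_n=\Delta I_n$ satisfies $0\le a_n\le L/(n+1)$, so $|\Delta^kI_n|\le2^{k-1}L/n$. Parseval's identity for the Poisson law \cite[Chapter~18]{lp} states that
\[
\E[a_{N_\gamma}^2]=\sum_{j\ge0}\frac{\gamma^j}{j!}\bigl(\E[\Delta^ja_{N_\gamma}]\bigr)^2.
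\]
Keeping the term $j=k-1$ and using \eqref{eq:inverse} gives $|I_P^{(k)}(\gamma)|\le\sqrt{2(k-1)!}\,L\gamma^{-(k+1)/2}$. This completes the upper bounds. Appendix~\ref{app:sharp} derives the lower bounds from Lemma~\ref{lem:list} below.
\end{proof}

For $\lambda>0$, define the \emph{random-list channel} on $[q]$ as follows. The output is a subset of $[q]$ that contains the input. Each other element is included independently with probability $e^{-\lambda}$. All members of a list give it the same likelihood, so under the uniform prior the posterior is uniform on the intersection of the observed lists. Therefore
\begin{equation}\label{eq:list}
\varphi_n\triangleq H(X|Z^n)=\E\log\bigl(1+\Bin(q-1,e^{-\lambda n})\bigr).
\end{equation}
By permutation symmetry and concavity in the prior, the uniform prior achieves both $\sC_M^{[n]}$ and $\sC_M(\gamma)$.

\begin{lemma}[Posterior entropy of the random-list channel]\label{lem:list}
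Let $L=\log q$. For every $n\ge0$,
\begin{equation}\label{eq:hinge}
0\le\varphi_n-(L-\lambda n)_+\le\log2.
\end{equation}
If $k\ge1$ and $y\triangleq(q-1)e^{-\lambda n}\le2^{-k-1}$, then
\begin{equation}\label{eq:tail}
(-1)^k\Delta^k\varphi_n\ge\frac y3(1-e^{-\lambda})^k.
\end{equation}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\varphi_n\le\log(1+qe^{-\lambda n})$. Applied to the reciprocal, together with \eqref{eq:binomial}, it gives $\varphi_n\ge\log(qe^{-\lambda n})$. Since $\varphi_n\ge0$, this proves \eqref{eq:hinge}.

For an integer $b\ge0$, expand $\log(1+b)=\int_0^\infty e^{-u}(1-e^{-bu})\,du/u$ in powers of $1-e^{-u}$. This gives
\[
\log(1+b)=\sum_{j\ge1}(-1)^{j-1}\alpha_j\binom bj,
\qquad
\alpha_j=\int_0^\infty e^{-u}(1-e^{-u})^j\frac{du}u,
\]
where $0<\alpha_j\le\alpha_1=\log2$. Taking binomial moments yields
\begin{equation}\label{eq:newton}
\E\log\bigl(1+\Bin(q-1,p)\bigr)=\sum_{j=1}^{q-1}(-1)^{j-1}\alpha_j\binom{q-1}jp^j.
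\end{equation}
For $p=e^{-\lambda n}$, the operator $(-1)^k\Delta^k$ multiplies the $j$th term by $(1-e^{-j\lambda})^k\le j^k(1-e^{-\lambda})^k$. Thus
\[
(-1)^k\Delta^k\varphi_n\ge(\log2)(1-e^{-\lambda})^k\Bigl(y-\sum_{j\ge2}\frac{j^ky^j}{j!}\Bigr).
\]
Since $j\le2^{j-1}$ and $2^ky\le1/2$, the sum is at most $y/2$. This proves \eqref{eq:tail}.
\end{proof}

The information curve of this channel thus stays within $\log2$ of a broken line. Its corner is rounded over a bounded number of nats, a fraction of order $1/\log q$ of the total. This accounts for the additional factor of $\log q$ in each derivative.

\section{Capacity cost of Poissonization}\label{sec:cost}

By concavity, a Poisson number of reads with mean $n$ is at most as informative as exactly $n$ reads. Theorem~\ref{thm:bounds} bounds the difference.

\begin{theorem}[Fixed and Poisson counts]\label{thm:cost}
There is an absolute constant $K$ such that, for every channel and every integer $n\ge1$,
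\begin{equation}\label{eq:cost-upper}
0\le\sC_M^{[n]}-\sC_M(n)\le
\min\left\{\frac{\sC_M^{[n]}}{\sqrt n},\ \frac{K\min\{\sC_M^{[n]},m-1\}^2}n\right\}.
\end{equation}
The same bounds hold for $I_n-I_P(n)$ under every prior. Over channels with $q\ge2$ inputs and finitely many outputs,
\begin{equation}\label{eq:cost}
\boxed{\;
\sup_M\bigl[\sC_M^{[n]}-\sC_M(n)\bigr]\asymp
\min\left\{\frac{\log q}{\sqrt n},\ \frac{(\log q)^2}n\right\}.\;}
\end{equation}
\end{theorem}

\begin{proof}
Fix a prior and let $N\sim\Pois(n)$. By Jensen's inequality and \eqref{eq:concave},
\[
0\le I_n-\E I_N\le\frac{I_n}n\,\E(n-N)_+\le\frac{I_n}{\sqrt n}.
\]
For the second upper bound, put $\omega_j=\E(N-j)_+-(n-j)_+\ge0$. Every sequence satisfies $a_i=a_0+i\Delta a_0+\sum_{j\ge1}(i-j)_+\Delta^2a_{j-1}$. When its second differences have constant sign, it follows that
\begin{equation}\label{eq:gap}
\E a_N-a_n=\sum_{j\ge1}\omega_j\,\Delta^2a_{j-1}.
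\end{equation}
The choice $a_i=i^2/2$ shows that $\sum_j\omega_j=n/2$. For $j\le n/2$, the Chernoff bound gives $\omega_j=\E(j-N)_+\le je^{-n/8}$.

Write $\Lambda=\min\{\sC_M^{[n]},m-1\}$. By \eqref{eq:concave}, $\Lambda_{j-1}/j\le\Lambda/\min\{j,n\}$. Theorem~\ref{thm:bounds} and \eqref{eq:gap} now give
\[
I_n-\E I_N\le A_2\Lambda^2\sum_{j\ge1}\frac{\omega_j}{\min\{j,n\}^2}
\le A_2\Lambda^2\Bigl(\frac2n+\frac n2e^{-n/8}\Bigr)\le\frac{K\Lambda^2}n.
\]
These bounds are uniform in the prior, so they pass to the capacities. Since $\sC_M^{[n]}\le\log q$, the upper bound in \eqref{eq:cost} follows. Appendix~\ref{app:cost} proves the lower bound.
\end{proof}

In particular, the worst-case loss tends to zero if and only if $n/(\log q)^2\to\infty$. In that range, its order is the square of the bound $(\log q)/\sqrt n$ given by concavity alone.

\section{Examples}\label{sec:examples}

\subsection{The coupon-collector channel}

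Take the channel of \cite[Section~7.4]{gw} with $q\ge3$ symbols and input subsets of size $q-1$. An input is specified by its missing symbol, and each read rules out one candidate. The uniform prior achieves capacity. At budget $\gamma$, the wrong candidates survive independently with probability $e^{-\gamma/(q-1)}$, so
\[
\sC_M(\gamma)=\log q-\E\log\bigl(1+\Bin(q-1,e^{-\gamma/(q-1)})\bigr).
\]
Differentiating \eqref{eq:newton} $k$ times in $\gamma$ multiplies its $j$th term by $(-j/(q-1))^k$. The estimate used for \eqref{eq:tail} gives
\[
|\sC_M^{(k)}(\gamma)|\ge\frac{2^{-k-1}}3\Bigl(\frac{\log q}\gamma\Bigr)^k
\qquad\text{at }\gamma=(q-1)\log\bigl(2^{k+1}(q-1)\bigr).
\]
Thus a single channel with $q$ inputs and $q$ outputs attains \eqref{eq:intro} at every order $k$, at a suitable budget and up to a factor depending only on $k$.

\subsection{Exchangeable sequences}

Let $(Z_i)$ be any infinite exchangeable sequence on $m$ letters. By de Finetti's theorem, it is a mixture of i.i.d.\ sequences. Approximate the mixing law weakly by finitely supported laws. Block entropies converge, and the bound in terms of $m-1$ does not involve the size of the support. Hence, for $k\ge2$ and $n\ge0$,
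\[
|\coI_k(Z_{n+1};\ldots;Z_{n+k}|Z^n)|\le A_k\Bigl(\frac{m-1}{n+1}\Bigr)^k.
\]
The mixing law may be singular and may charge the boundary of the simplex.

\subsection{Gaussian observations}

Let $X$ have a finitely supported law $P$ on a Euclidean space of any dimension. With $\xi$ an independent standard Gaussian vector, put $G(s)=I(X;\sqrt sX+\xi)$. This function is smooth for $s>0$, and for $k\ge1$,
\[
|G^{(k)}(s)|\le A_k\left(\frac{1+H_{1/2}(P)}s\right)^k.
\]
To see this, read $X$ repeatedly at signal-to-noise ratio $s/n$. The sum of the reads is sufficient, so $I_i=G(is/n)$. Quantize each read by increasing finite partitions that generate the Borel sets. The quantized informations converge to $I_i$, so the fixed-count bound with $1+H_{1/2}(P)$ passes to the limit. Divide it by $(s/n)^k$ and let $n\to\infty$. The case $k=2$ is a bound of the type proved in \cite{abz}.

\section{Discussion \& Conclusion}\label{sec:discussion}

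The co-information hierarchy of a DMC need not alternate in sign, but its magnitude obeys a universal bound. At zero budget, each further output contributes its contraction coefficient as a factor. At budget $\gamma$, each contributes a factor of order at most $\sC_M(\gamma)/\gamma$. For a given number of inputs, channels that eliminate candidates independently show that this is the correct order once the budget exceeds $(\log q)^2$. Below that budget, the fluctuations of the Poisson count set the limit.

Three quantities remain undetermined. We locate the best constant in Theorem~\ref{thm:product} only up to a factor exponential in $k$. We have not found the best power of $m$ when only the output alphabet is fixed. Our worst-case constructions also use channels with zero entries, so they do not determine the best power of the entropy for Gaussian noise.

\appendix

\section{Lower bounds for differences and derivatives}\label{app:sharp}

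We complete the proof of Theorem~\ref{thm:sharp}. The prior is uniform throughout, and $L=\log q$.

\paragraph{Fixed count.}
Suppose first that $L/n\le2^{k+2}$. Use the random-list channel with
\[
\lambda=\frac1n\log\bigl(2^{k+1}(q-1)\bigr)\ge\frac Ln.
\]
Then \eqref{eq:tail} gives $|\Delta^kI_n|\ge2^{-k-1}(1-e^{-L/n})^k/3$. In this range, the right side is at least a constant depending on $k$ times $(L/n)^k$, as required.

If $L/n>2^{k+2}$, take $\lambda=L/(n+1)\ge2^{k+1}$. The sequence $(L-\lambda i)_+$ equals $\lambda$ at $i=n$ and vanishes for $i>n$. By \eqref{eq:hinge},
\[
|\Delta^kI_n|\ge\lambda-2^k\log2\ge\frac\lambda2\ge\frac L{4n}.
\]

\paragraph{Poisson count.}
The required order is $L\gamma^{-k}\min\{\sqrt\gamma,L\}^{k-1}$. If $\min\{\sqrt\gamma,L\}<k2^{k+3}$, use the erasure channel that reveals the input with probability $1/\gamma$. Its curve is $I_P(u)=L(1-e^{-u/\gamma})$. Thus $|I_P^{(k)}(\gamma)|=L\gamma^{-k}/e$, which suffices.

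Otherwise use the random-list channel, and set
\[
\lambda=\frac{2L}\gamma,\qquad w=2^{k+1}\Bigl(\frac1\lambda+\sqrt\gamma\Bigr)\le\frac\gamma{2k}.
\]
Put $\varphi(u)=\E\varphi_{N_u}=L-I_P(u)$. By \eqref{eq:hinge} and $\E|N_u-u|\le\sqrt u$,
\[
|\varphi(u)-(L-\lambda u)_+|\le1+\lambda\sqrt\gamma,\qquad0\le u\le\gamma.
\]
The points $u_i=\gamma/2+(i-1)w$, $0\le i\le k$, lie in $[\gamma/4,\gamma]$. The function $(L-\lambda u)_+$ equals $\lambda w$ at $u_0$ and vanishes at the other points. The $k$th difference of $\varphi$ on this grid therefore has magnitude at least
\[
\lambda w-2^k(1+\lambda\sqrt\gamma)=\frac{\lambda w}2.
\]
By the mean value theorem for differences, some $u_*\in[\gamma/4,\gamma]$ satisfies $|I_P^{(k)}(u_*)|\ge\lambda w^{1-k}/2$.

To move this point to the prescribed budget, erase each read independently with probability $1-u_*/\gamma$. By Poisson thinning, the new channel has information curve $u\mapsto I_P(uu_*/\gamma)$. Its $k$th derivative at $\gamma$ has magnitude at least $4^{-k}\lambda w^{1-k}/2$. Since $w\asymp_k\max\{\gamma/L,\sqrt\gamma\}$, this is the order in \eqref{eq:sharp}.\hfill$\square$

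\section{Lower bound for the capacity cost}\label{app:cost}

We complete the proof of Theorem~\ref{thm:cost} using the random-list channel. Let $L=\log q$ and $N\sim\Pois(n)$. The uniform prior achieves both capacities, so \eqref{eq:gap} gives
\[
\sC_M^{[n]}-\sC_M(n)=\sum_{j\ge1}\omega_j\,\Delta^2\varphi_{j-1}.
\]
Every term is nonnegative. For $n\le j\le n+\sqrt n$,
\[
\omega_j\ge\sqrt n\,\Pr\{N\ge n+2\sqrt n\}\ge c\sqrt n
\]
with an absolute constant $c>0$. Indeed, the probability is positive for each $n$ and has a positive limit by the central limit theorem.

If $L\ge3n$, take $\lambda=L/n$. Then \eqref{eq:hinge} gives $\Delta^2\varphi_{n-1}\ge\lambda-2\log2\ge\lambda/2$. The term $j=n$ alone contributes at least $cL/(2\sqrt n)$.

If $L<3n$, take $\lambda=n^{-1}\log(8(q-1))$, so that $L/n\le\lambda\le4L/n<12$. By \eqref{eq:tail} with $k=2$,
\[
\Delta^2\varphi_{n+i}\ge\frac1{24}e^{-\lambda i}(1-e^{-\lambda})^2,\qquad i\ge0.
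\]
The terms $j=n+1,\ldots,n+\lfloor\sqrt n\rfloor$ therefore contribute at least
\[
\frac{c\sqrt n}{24}(1-e^{-\lambda})\bigl(1-e^{-\lambda\lfloor\sqrt n\rfloor}\bigr)
\asymp\lambda\sqrt n\,\min\{1,\lambda\sqrt n\}
\asymp\min\Bigl\{\frac L{\sqrt n},\frac{L^2}n\Bigr\}.
\]
This proves \eqref{eq:cost}.\hfill$\square$

\end{document}
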